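# Controllability on locally convex manifolds: the scope of Rashevsky–Chow's theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider families of complete smooth vector fields whose Lie algebra is dense in every tangent space of a connected manifold. On manifolds modelled on arbitrary locally convex spaces, we prove that all orbits are dense if the flows satisfy a Lipschitz stability condition, which is automatic in the Banach case. Without an additional condition the conclusion is false, contrary to a theorem stated by Khajeh Salehani and Markina (2012). Among Fréchet spaces and separable convenient LF-spaces, the unconditional statement holds exactly for the Banach spaces. On the space $C^\infty(S^1)$ it already fails for two vector fields.

## 1 Introduction

Geometric control theory seeks to read off the states which a system can reach from the Lie brackets of its vector fields. The model result is that of Rashevsky (1938) and Chow (1939): on a connected finite-dimensional manifold, any two points can be joined if the brackets span every tangent space. Sussmann (1973) weakened the hypothesis by using, instead of brackets, the vector fields transported by the flows.

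Let $\mathcal F$ be a family of complete smooth vector fields on a connected manifold $M$ modelled on a locally convex space $E$. We write $\mathcal P$ for the group generated by their flows, $\mathcal P(x)$ for the orbit of $x$, and $\mathrm{Lie}_x\mathcal F$ for the space of values at $x$ of the Lie algebra they generate. The expected infinite-dimensional form of the classical theorem is

$$\overline{\mathrm{Lie}_x\mathcal F}=T_xM\ \text{ for all }x\quad\Longrightarrow\quad\overline{\mathcal P(x)}=M\ \text{ for all }x.\tag{RC}$$

Results of this type were obtained by Dudnikov and Samborski (1980) in Banach spaces, by Heintze and Liu (1999) on complete Hilbert manifolds, and by Kipka and Ledyaev (2015) on manifolds modelled on smooth Banach spaces. For general Banach manifolds see Arguillère (2020).

Khajeh Salehani and Markina (2012, Theorem 3.1) stated (RC) for all topologically regular manifolds modelled on the convenient spaces of Kriegl and Michor (1997). However, the proof of their Lemma 2.12 begins by choosing a bounded convex open neighbourhood of $0$, and such a set exists only in a normable space. Two questions therefore remain. For which model spaces is (RC) true, and what replaces it on the others?

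In Section 3 we prove a controllability theorem with no restriction on the model space (Theorem 3.2). It assumes that the flows depend on the initial state in a uniformly Lipschitz way, except along a Banach space of directions, where nothing is required. Thus it contains the Banach case. It also applies to isometric extensions of Banach systems, and to invariant systems on principal bundles with Banach base and locally $\mu$-convex structure group (Corollary 3.4). For systems on a Lie group itself, the closest earlier results are the Trotter formula of Hanusch (2020) and the work of Glöckner and Hilgert (2023) on closures of reachable sets.

In Section 4 we answer the first question for Fréchet spaces and separable convenient LF-spaces: (RC) holds if and only if $E$ is a Banach space (Theorem 4.1). On every non-normable Fréchet space, its hypothesis is compatible with all orbits being nowhere dense. An earlier phenomenon of the same kind is the failure of the Bishop–Phelps theorem in $\mathbb R^{\mathbb N}$, found by Klee (1963).

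Both theorems are proved by studying first integrals, that is, functions constant on orbits. Lemma 2.4 shows that a semicontinuous first integral with a partial Lipschitz property is constant. Lemma 2.5 provides the material for constructing nonconstant first integrals in non-normable spaces.

We end with three examples. They show that (RC) is not restored by assuming Hölder stability, by allowing only two vector fields, or by requiring $\mathrm{Lie}_x\mathcal F=T_xM$.

## 2 Foundations: Banach discs and non-normable spaces

All locally convex spaces are real and Hausdorff, and $E'$ is the continuous dual of $E$. We denote by $\mathbb R^\infty$ the space of finitely supported sequences with its finest locally convex topology.

**Definition 2.1.** A bounded absolutely convex set $K\subset E$ is a *Banach disc* if its span $E_K$ is complete for the Minkowski functional $\|\cdot\|_K$. We allow $K=\{0\}$. The space $E$ is *convenient* if every closed bounded absolutely convex set is a Banach disc. It is an *LF-space* if it is the locally convex inductive limit of an increasing sequence of Fréchet spaces.

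Recall that metrizable convenient spaces are complete and that LF-spaces are barrelled.

**Definition 2.2.** Let $U\subset E$ be convex and open. A family of functions $U\to\mathbb R$ is *equi-Lipschitz modulo a Banach disc* if there are a Banach disc $K$ and an absolutely convex set $L$ such that $K+L$ is a neighbourhood of $0$ and every member $f$ of the family satisfies

$$|f(a)-f(a')|\le t\qquad\text{whenever } a,a'\in U,\ t>0,\ a-a'\in tL.\tag{1}$$

For a single function we say *Lipschitz modulo a Banach disc*.

In a Banach space every family has this property: take the unit ball for $K$, and $L=\{0\}$.

We shall use the following form of the variational principle of Ekeland (1974).

**Lemma 2.3.** Let $\varphi$ be a bounded continuous function on a nonempty complete metric space $(A,d)$, and let $c>0$. Then there is $a_*\in A$ with $\varphi(a)-\varphi(a_*)\le c\,d(a,a_*)$ for all $a\in A$.

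The next lemma adapts the maximal point argument of Bishop and Phelps (1963), which also underlies the cone construction of Khajeh Salehani and Markina. Here each error is split into two parts. One is absorbed by $K$, and the other is estimated by (1).

**Lemma 2.4.** Let $U\subset E$ be convex and open, and let $\rho:U\to\mathbb R$ be lower semicontinuous and Lipschitz modulo a Banach disc. Suppose that for every $a\in U$, the velocities $\dot\gamma(0)$ of smooth curves with $\gamma(0)=a$ and $\rho\circ\gamma$ constant form a dense subset of $E$. Then $\rho$ is constant.

*Proof of Lemma 2.4.* Let $z,z+v\in U$. Since $K$ is bounded, $z+[0,1]v+2\varepsilon K\subset U$ for all sufficiently small $\varepsilon\in(0,1)$. For such an $\varepsilon$ put

$$A=\{(\tau,k)\in[0,1]\times E_K:\ \|k\|_K\le\varepsilon\tau,\ \ \rho(z+\tau v+k)\le\rho(z)+\varepsilon\tau\}.$$

This set contains $(0,0)$, and it is closed by lower semicontinuity. Lemma 2.3 gives $(\tau_*,k_*)\in A$ such that

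$$\tau-\tau_*\le\tfrac13\big(|\tau-\tau_*|+\|k-k_*\|_K\big)\qquad\text{for all }(\tau,k)\in A.\tag{2}$$

Suppose that $\tau_*<1$, and let $a=z+\tau_*v+k_*$. Choose a curve $\gamma$ through $a$ on which $\rho$ is constant, with $\dot\gamma(0)$ in the interior of $v+\varepsilon(K+L)$. For small $t\in(0,1-\tau_*)$ we can write

$$\gamma(t)=a+tv+\varepsilon t(k'+l),\qquad k'\in K,\ l\in L.$$

We have $\|k_*+\varepsilon tk'\|_K\le\varepsilon(\tau_*+t)$, so $a+tv+\varepsilon tk'\in U$. By (1),

$$\rho(a+tv+\varepsilon tk')\le\rho(\gamma(t))+\varepsilon t=\rho(a)+\varepsilon t\le\rho(z)+\varepsilon(\tau_*+t).$$

Thus $(\tau_*+t,k_*+\varepsilon tk')\in A$, and (2) gives the contradiction $t\le 2t/3$.

Hence $\tau_*=1$, so $\rho(z+v+k_*)\le\rho(z)+\varepsilon$ with $\|k_*\|_K\le\varepsilon$. Letting $\varepsilon\to0$ and using lower semicontinuity, we obtain $\rho(z+v)\le\rho(z)$. The two points can be interchanged. Q.E.D.

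The second lemma describes the non-normable spaces that we treat. Its proof uses methods from the theory of separable quotients; compare Saxon and Wilansky (1977) and Saxon and Narayanaswami (1981).

**Lemma 2.5.** Let $E$ be a Fréchet space or a separable convenient LF-space, and suppose that $E$ is not normable. Then one of the following holds, and (A) holds if $E$ is a Fréchet space.

**(A)** There are $e_n\in E$ and $f_n\in E'$, $n\ge0$, with $f_n(e_m)=\delta_{nm}$ and the following properties. If $Z=\bigcap_n\ker f_n$, then $Z+\mathrm{span}\{e_n\}$ is dense in $E$, and

$$\inf_{n\ge1}\,2^n\big(1+f_n(x)^2\big)|\ell(e_n)|=0\qquad\text{for all }x\in E\text{ and all }\ell\in E'\text{ with }\ell|_Z=0.\tag{3}$$

**(B)** $E\cong\Lambda\times\mathbb R^\infty$ for some locally convex space $\Lambda$.

*Proof of Lemma 2.5.* By the theorem of Eidelheit (1936), a non-normable Fréchet space admits a continuous linear surjection $(f_n)_{n\ge0}$ onto the space of all real sequences. Let $e_n$ be preimages of the unit vectors. By the open mapping theorem, every $\ell\in E'$ vanishing on $Z$ is a finite linear combination of the $f_n$. This gives (3), and the density follows from the Hahn–Banach theorem.

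It remains to treat a separable LF-space $E=\bigcup_jE_j$ which is not metrizable. Let $(U_{j,i})_i$ be a countable base of absolutely convex $0$-neighbourhoods in $E_j$. Taking closures in $E$, put

$$C(i_1,\dots,i_k)=\overline{U_{1,i_1}+\dots+U_{k,i_k}}.$$

There are only countably many of these sets, so those which are $0$-neighbourhoods do not form a base. Choose a closed absolutely convex $0$-neighbourhood $V$ containing none of those, and choose $i_j$ with $U_{j,i_j}\subset2^{-j}V$. Then $C(i_1,\dots,i_k)\subset V$ for all $k$. Hence the closed absolutely convex sets

$$D_k=k\,C(i_1,\dots,i_k)$$

increase and cover $E$, and none of them is a $0$-neighbourhood. Put $\Lambda_k=\mathrm{span}\,D_k$.

*Case 1: for some $k$, every $E_j$ has finite-dimensional image in $E/\Lambda_k$.* A subspace of countable codimension in a barrelled space is barrelled (Saxon and Levin 1971). Therefore $D_k$ is a $0$-neighbourhood in $\Lambda_k$. Since $D_k$ is closed in $E$, so is $\Lambda_k$.

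The codimension of $\Lambda_k$ is infinite, for otherwise some $D_l$ would be absorbing, and hence a $0$-neighbourhood in $E$. Every seminorm on $E/\Lambda_k$ pulls back to a continuous seminorm on each $E_j$, and thus on $E$. It follows that $E/\Lambda_k\cong\mathbb R^\infty$. Any linear section of the quotient map is then continuous, which proves (B).

*Case 2: for every $k$, some $E_j$ has infinite-dimensional image in $E/\Lambda_k$.* Take a sequence in that $E_j$ which is linearly independent modulo $\Lambda_k$, and rescale it so that it tends to $0$. Its absolutely convex hull $B_k$ is bounded.

**Claim 2.5.1.** If $F\subset E$ is a finite-dimensional subspace and $e\notin\Lambda_k+F$, then some $f\in E'$ satisfies $f(e)=1$, $f|_F=0$ and $|f|\le1$ on $D_k$.

Indeed, consider the space of those $f\in E'$ for which $\|f\|:=\sup_{D_k}|f|$ is finite. If the claim fails, then $|f(e)|\le\|f\|$ on the subspace where $f|_F=0$. Extend $f\mapsto f(e)$ from this subspace to a linear form $\phi$ with $|\phi(f)|\le\|f\|$. The form $f(e)-\phi(f)$ vanishes whenever $f|_F=0$, so it equals $f(y)$ for some $y\in F$. Then $|f(e-y)|\le\|f\|$ for all $f$, and the bipolar theorem gives $e-y\in D_k$. This contradiction proves the claim.

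Let $(y_n)_{n\ge0}$ be dense in $E$, and let $k(n)$ take every positive integer value infinitely often. Suppose that $e_m,f_m$ have been chosen for $m<n$, and put $F_n=\mathrm{span}\{e_m,y_m:m<n\}$. The span of $B_{k(n)}$ is infinite-dimensional modulo $\Lambda_{k(n)}$, so we can choose

$$e_n\in4^{-n}B_{k(n)}\cap\bigcap_{m<n}\ker f_m,\qquad e_n\notin\Lambda_{k(n)}+F_n.$$

The claim gives $f_n$ with $f_n(e_n)=1$, $f_n|_{F_n}=0$ and $|f_n|\le1$ on $D_{k(n)}$.

The resulting sequence is biorthogonal. Moreover $y_n-\sum_{m\le n}f_m(y_n)e_m\in Z$, which proves the density in (A). Finally, let $x\in D_k$. For the infinitely many $n$ with $k(n)=k$, the expression in (3) is at most $2^{1-n}\sup_{B_k}|\ell|$. This proves (3). Q.E.D.

## 3 Controllability

We use the differential calculus of Milnor (1984), without requiring completeness of the model space. A map is smooth if it is continuous and its iterated directional derivatives exist and are jointly continuous. On Fréchet spaces this agrees with the calculus of Kriegl and Michor. A vector field $X$ is *complete* if it has a smooth flow $(t,x)\mapsto e^{tX}(x)$ defined on $\mathbb R\times M$.

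Following Sussmann (1973), we put

$$\mathcal F^*=\{\Phi_*X:\Phi\in\mathcal P,\ X\in\mathcal F\},\qquad S_x=\mathrm{span}\{Y(x):Y\in\mathcal F^*\}.$$

The flow of $\Phi_*X$ is $\Phi\circ e^{tX}\circ\Phi^{-1}$, which belongs to $\mathcal P$.

**Definition 3.1.** A function $f:M\to[0,1]$ is *stable* if every point of $M$ has a chart in which the family $\{f\circ\Phi:\Phi\in\mathcal P\}$ is equi-Lipschitz modulo a Banach disc. The system $\mathcal F$ is *stable modulo Banach discs* if for every nonempty open $W\subset M$ there is a stable lower semicontinuous function $f\not\equiv0$ vanishing outside $W$.

Thus an initial perturbation lying in $tL$ changes the observed quantity $f$ by at most $t$, whatever control is applied. Every system on a Banach manifold is stable in this sense, since the indicator function of $W$ can be taken for $f$.

**Theorem 3.2.** Let $M$ be a connected manifold modelled on any locally convex space, and let $\mathcal F$ be a family of complete smooth vector fields on $M$. Suppose that $S_x$ is dense in $T_xM$ for all $x$, as is the case if every $\mathrm{Lie}_x\mathcal F$ is dense.

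1. A lower semicontinuous first integral $M\to\mathbb R$ is constant if it is Lipschitz modulo a Banach disc in some chart around each point.
2. If $\mathcal F$ is stable modulo Banach discs, then $\mathcal P(x)$ is dense in $M$ for every $x$.
3. Under the hypothesis of part 2, let $x,y\in M$, and let $g$ be a smooth map from a neighbourhood of $y$ to $\mathbb R^d$ with $dg(y)$ surjective. Then every neighbourhood of $y$ contains a point $y'\in\mathcal P(x)$ with $g(y')=g(y)$.

The comparison of the two density hypotheses comes from the following lemma.

**Lemma 3.3.** $\mathrm{Lie}_x\mathcal F\subset\overline{S_x}$ for every $x\in M$.

*Proof of Lemma 3.3.* Let $\mathcal A$ be the vector space of smooth vector fields $Y$ with $Y(x)\in\overline{S_x}$ for all $x$. It contains $\mathcal F$. It is invariant under $\Phi_*$ for $\Phi\in\mathcal P$, because $T\Phi(S_x)=S_{\Phi(x)}$. Hence for $X\in\mathcal F$ and $Y\in\mathcal A$,

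$$[X,Y](x)=\frac{d}{dt}\Big|_{t=0}\big((e^{-tX})_*Y\big)(x)\in\overline{S_x}.$$

So $\mathcal A$ contains all brackets $[X_1,[\dots,[X_{m-1},X_m]\dots]]$ with $X_i\in\mathcal F$, and these span the Lie algebra generated by $\mathcal F$. Q.E.D.

*Proof of Theorem 3.2.* A vector $\sum_ic_iY_i(a)\in S_a$, with $Y_i\in\mathcal F^*$, is the initial velocity of the smooth curve

$$t\mapsto e^{tc_1Y_1}\circ\dots\circ e^{tc_mY_m}(a),$$

which lies in $\mathcal P(a)$. By Lemma 2.4, a first integral as in part 1 is therefore locally constant. Since $M$ is connected, part 1 follows.

For part 2, let $W$ be nonempty and open, take $f$ as in Definition 3.1, and put

$$\rho=\sup_{\Phi\in\mathcal P}f\circ\Phi.$$

This is a first integral with values in $[0,1]$. Both lower semicontinuity and (1) pass to the supremum, so $\rho$ is constant by part 1. The constant is positive because $\rho\ge f$. Thus for every $x$ there is $\Phi\in\mathcal P$ with $f(\Phi(x))>0$, and then $\Phi(x)\in W$.

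For part 3, the density of $S_y$ gives $Y_1,\dots,Y_d\in\mathcal F^*$ such that the vectors $dg(Y_i(y))$ form a basis of $\mathbb R^d$. Put $\psi(s,z)=e^{s_1Y_1}\circ\dots\circ e^{s_dY_d}(z)$. After composing $g$ with an affine isomorphism, we may assume that $g(y)=0$ and $g(\psi(s,y))=s+o(|s|)$.

Let $W$ be an open neighbourhood of $y$ in the domain of $g$. For small $r>0$, the conditions

$$\psi(s,z)\in W,\qquad|s-g(\psi(s,z))|<r\qquad\text{for all }|s|\le r$$

hold at $z=y$. By compactness they hold for all $z$ near $y$, and so, by part 2, for some $z\in\mathcal P(x)$. Brouwer's theorem gives a fixed point $s$ of the map $s\mapsto s-g(\psi(s,z))$. The point $y'=\psi(s,z)$ is as required. Q.E.D.

We now verify stability for two classes of systems whose model spaces need not be normable. A pseudometric $d$ on a manifold is *locally Lipschitz* if every point has a chart in which $d(a,a')\le q(a-a')$ for some continuous seminorm $q$.

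Let $G$ be a Lie group with identity $1$, and let $\theta:\Omega\to G$ be the inverse of a chart, with $\theta(0)=1$. The group is *locally $\mu$-convex* (Glöckner 2012) if for every continuous seminorm $p$ there is a continuous seminorm $q$ such that

$$p\big(\theta^{-1}(\theta(w_1)\cdots\theta(w_n))\big)\le\sum_iq(w_i)\qquad\text{whenever }\sum_iq(w_i)\le1,\tag{4}$$

the left side being defined. Every $C^0$-regular Lie group has this property (Hanusch 2022). This includes the diffeomorphism groups of compact manifolds (Glöckner 2016).

**Corollary 3.4.** Let $M$ be connected, let the vector fields of $\mathcal F$ be complete, and let $S_x$ be dense in $T_xM$ for all $x$. Let $N$ be a Banach manifold. The conclusions of parts 2 and 3 of Theorem 3.2 hold in each of the following cases.

(a) $M=N\times Q$, where the topology of the manifold $Q$ is defined by a family of locally Lipschitz pseudometrics, and each $e^{tX}$, $X\in\mathcal F$, has the form $(b,z)\mapsto(\varphi(b),\psi_b(z))$ with every $\psi_b$ preserving these pseudometrics.

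(b) $\pi:M\to N$ is a principal bundle with locally $\mu$-convex structure group $G$, and the flows commute with the action of $G$.

*Proof of Corollary 3.4.* Let $W\subset M$ be nonempty and open. We construct $f$ as in Definition 3.1.

(a) We may assume that the family of pseudometrics is closed under finite maxima. Then $W$ contains a set $B\times\{z:d(z,z_0)<r\}$ with $B$ nonempty and open. Put

$$f(b,z)=\mathbf 1_B(b)\max\{0,\,1-d(z,z_0)/r\}.$$

For all $\Phi\in\mathcal P$ we have $|f(\Phi(b,z))-f(\Phi(b,z'))|\le d(z,z')/r$. In a product chart, (1) holds with $K$ the unit ball of the model space of $N$ and $L=\{0\}\times\{q\le r\}$.

(b) Choose a local section $\sigma_0$ over a nonempty open set $B$, and a continuous seminorm $p$ with $\{p<1\}\subset\Omega$, such that $\sigma_0(B)\,\theta(\{p<1\})\subset W$. With $q$ as in (4), put

$$\nu(g)=\inf\Big\{\sum_iq(w_i):\ g=\theta(w_1)\cdots\theta(w_n)\Big\}\in[0,\infty].$$

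Define $f(\sigma_0(b)g)=\max\{0,1-\nu(g)\}$ on $\pi^{-1}(B)$, and $f=0$ elsewhere. Then $f=1$ on $\sigma_0(B)$, and $f$ vanishes outside $W$ by (4).

The map $m(a,a')=\theta^{-1}(\theta(a)^{-1}\theta(a'))$ is smooth near $(0,0)$ and vanishes on the diagonal. By continuity of its derivative and integration along segments, there is a continuous seminorm $q'$ with $q(m(a,a'))\le q'(a-a')$ for $a,a'$ in a convex $0$-neighbourhood $\Omega'$. Since $\nu(g\theta(w))\le\nu(g)+q(w)$, we obtain

$$|f(z\theta(a))-f(z\theta(a'))|\le q'(a-a')\qquad(z\in M,\ a,a'\in\Omega').\tag{5}$$

In particular $f$ is continuous on $\pi^{-1}(B)$, and hence lower semicontinuous on $M$. Every $\Phi\in\mathcal P$ commutes with $G$, so $f\circ\Phi$ also satisfies (5). Each point of $M$ has a chart with inverse $(b,a)\mapsto\sigma(b)\theta(a)$, where $\sigma$ is a local section through that point. In this chart (1) holds with $K$ as in (a) and $L=\{0\}\times\{q'\le1\}$. Q.E.D.

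**Example 3.5.** Let $M=G=\mathrm{Diff}_0(S^1)$, with $N$ a point. Let $\mathcal F$ consist of the right-invariant fields determined by $\cos j\vartheta\,\partial_\vartheta$ and $\sin j\vartheta\,\partial_\vartheta$, $j=1,2$. They generate the dense Lie algebra of trigonometric polynomial fields, so Corollary 3.4(b) applies. The conclusion of Example 3.3 of Khajeh Salehani and Markina (2012) therefore remains valid. By part 3 of Theorem 3.2, the approximating diffeomorphisms can also be made to agree with the target on any given finite set.

## 4 Failure of controllability

We now drop the stability hypothesis.

**Theorem 4.1.** Let $E$ be a Fréchet space or a separable convenient LF-space. The following are equivalent.

(a) $E$ is a Banach space.

(b) (RC) holds for all families of complete smooth vector fields on all connected manifolds modelled on $E$.

(c) Every family $\mathcal F$ of complete smooth vector fields on $E$ with all $\mathrm{Lie}_x\mathcal F$ dense has at least one dense orbit.

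Moreover, every non-normable Fréchet space carries a commuting family of complete smooth vector fields whose values span a dense subspace at each point, and all of whose orbits are nowhere dense.

A Fréchet space is convenient, connected and topologically regular. Hence Theorem 3.1 of Khajeh Salehani and Markina (2012) fails on every non-normable Fréchet space.

We need a supply of locally supported vector fields.

**Lemma 4.2.** Suppose that the topology of $E$ is defined by Hilbertian seminorms. Let $W\subset E$ be open, $a\in W$ and $v\in E$. Then there is a complete smooth vector field with value $v$ at $a$ whose flow fixes every point outside $W$.

*Proof of Lemma 4.2.* Choose a continuous Hilbertian seminorm $q$ with $a+\{q<1\}\subset W$, and a smooth function $\beta$ supported in $(-1,1)$ with $\beta(0)=1$. The field $\beta(q(x-a)^2)v$ has the flow $x+u(t)v$, where

$$\dot u=\beta\big(q(x-a)^2+2u\langle x-a,v\rangle_q+u^2q(v)^2\big),\qquad u(0)=0.$$

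The solution exists for all time. It depends smoothly on $t$ and on the two real parameters $q(x-a)^2$ and $\langle x-a,v\rangle_q$, and it vanishes if $x\notin W$. Q.E.D.

*Proof of Theorem 4.1.* The known implication (a)⇒(b) is contained in Theorem 3.2, and (b)⇒(c) is immediate. Suppose that $E$ is not a Banach space. Being convenient, it is then not normable. We disprove (c) in each case of Lemma 2.5.

*Case (A).* Let $\mathcal F$ consist of the constant fields with values in $Z$ and the fields

$$X_n(x)=e_n-\frac{2^{-n}}{1+f_n(x)^2}\,e_0,\qquad n\ge1.$$

These fields commute and are complete, with

$$e^{tX_n}(x)=x+te_n-2^{-n}\big(\arctan(f_n(x)+t)-\arctan f_n(x)\big)e_0.$$

Suppose that $\ell\in E'$ annihilates all their values at $x$. Then $\ell|_Z=0$ and

$$\ell(e_0)=2^n(1+f_n(x)^2)\,\ell(e_n)\qquad\text{for all }n\ge1.$$

By (3), $\ell(e_0)=0$. Hence $\ell(e_n)=0$ for all $n$, and $\ell=0$. So the values span a dense subspace at every point.

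On the other hand, all the flows preserve the function

$$h(x)=f_0(x)+\sum_{n\ge1}2^{-n}\arctan f_n(x).$$

The series converges uniformly, so $h$ is continuous. Since $h(x+te_0)=h(x)+t$, its level sets are closed and have empty interior. Thus every orbit is nowhere dense. This also proves the last assertion of the theorem.

*Case (B).* It suffices to treat $E=\mathbb R^\infty$, because on $\Lambda\times\mathbb R^\infty$ we can add the constant fields along $\Lambda$. Let $e_1,e_2,\dots$ be the unit vectors, and define polynomials by

$$H_1=x_1,\qquad H_{m+1}=H_m^3+x_{m+1}.$$

For each $x\in\mathbb R^\infty$ the sign of $H_m(x)$ is eventually constant. Call it $\chi(x)\in\{-1,0,1\}$.

The nonempty sets $W_\pm=\{\chi=\pm1\}$ are open. Indeed, let $x\in W_+$ have $x_m=0$ for $m>n$. There is $c_n>0$ with $H_n(y)>c_n$ whenever the first $n$ coordinates of $y$ are close to those of $x$. Put $c_{m+1}=c_m^3/2$ for $m\ge n$. If in addition $|y_m|<c_m$ for all $m>n$, then $H_m(y)>c_m$ for all $m\ge n$, by induction. These conditions define a neighbourhood of $x$ inside $W_+$. Finally, $W_-=-W_+$.

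For $i<m$, the field $X_{i,m}=e_i-(\partial_iH_m)e_m$ has the global flow

$$x\mapsto x+te_i-\big(H_m(x+te_i)-H_m(x)\big)e_m.$$

This flow preserves $H_j$ for all $j\ge m$, and hence preserves $\chi$. If $\chi(x)=0$, then for large $m$ we have $\partial_iH_m(x)=3H_{m-1}(x)^2\,\partial_iH_{m-1}(x)=0$, so $X_{i,m}(x)=e_i$.

The topology of $\mathbb R^\infty$ is defined by weighted Euclidean norms. Let $\mathcal F$ consist of the $X_{i,m}$ and of the fields given by Lemma 4.2 for $W=W_\pm$ and all $a,v$. Its values span $\mathbb R^\infty$ at every point, and its flows preserve $\chi$. Every orbit therefore misses $W_+$ or $W_-$. Q.E.D.

We make no claim about convenient spaces outside the two classes of Theorem 4.1, nor that stability is necessary for a particular system to have dense orbits. The following examples show, however, that three natural substitutes for stability are insufficient.

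**Example 4.3 (Hölder stability).** Let $s\cong C^\infty(S^1)$ be the space of rapidly decreasing sequences $(x_n)_{n\ge0}$, with unit vectors $e_n$ and norms $\|x\|_j=|x_0|+\sup_{n\ge1}n^j|x_n|$. For $n\ge1$, let $k=k(n)$ be the exponent of $2$ in $n$. Put $\lambda_n=n^{k^2+k}$ and

$$X_n(x)=e_n-\frac{n^{k-2}}{1+\lambda_n^2x_n^2}\,e_0,\qquad h(x)=x_0+\sum_{n\ge1}n^{-k^2-2}\arctan(\lambda_nx_n).$$

As in Case (A), the $X_n$ are complete and preserve the continuous function $h$, whose level sets are nowhere dense.

Suppose that $\ell\in s'$ annihilates every $X_n(x)$. Then

$$\ell(e_0)=n^{2-k}(1+\lambda_n^2x_n^2)\,\ell(e_n),$$

and $|\ell(e_n)|\le Cn^j$ for some $j$. Let $n\to\infty$ through integers with $k(n)=j+3$. Along these $\lambda_nx_n\to0$, so $\ell(e_0)=0$ and then $\ell=0$. Thus the $X_n(x)$ span a dense subspace for every $x$.

The map $x\mapsto(h(x),x_1,x_2,\dots)$ is a homeomorphism of $s$ which turns the flows into translations. Hence the metrics

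$$d_j(x,y)=|h(x)-h(y)|+\sup_{n\ge1}n^j|x_n-y_n|$$

are invariant and define the topology. Given $0<\alpha<1$, choose $i$ with $\alpha i\ge\alpha k-(1-\alpha)k^2$ for all $k\ge0$. From $|\arctan u-\arctan u'|\le\pi|u-u'|^\alpha$ we get

$$|h(x)-h(y)|\le|x_0-y_0|+\pi\sum_{n\ge1}n^{-2}\,\|x-y\|_i^\alpha.$$

So each $d_j$ is locally Hölder of every exponent less than $1$, and "Lipschitz" cannot be replaced by "Hölder" in Corollary 3.4(a). The functions $\max\{0,1-d_j(\cdot,y)/r\}$ show likewise that part 2 of Theorem 3.2 fails if the bound $t$ in (1) is replaced by $t^\alpha$, for any $0<\alpha<1$.

**Example 4.4 (two vector fields).** Keep the notation of Example 4.3. On $\mathbb R\times s\cong C^\infty(S^1)$, with coordinates $(\tau,x)$, put

$$X=\partial_\tau,\qquad Y=\sum_{n\ge1}a_n(\tau)X_n(x),\qquad a_n(\tau)=e^{n\tau-n^2}.$$

The curve $\tau\mapsto\sum_n a_n(\tau)e_n$ is smooth in $s$. The $e_0$-component $Y_0$ of $Y$ is a series of functions of $(\tau,x_n)$. For $|\tau|\le T$, the partial derivatives of order $r$ of its $n$th term are bounded by

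$$C_r\,(n+\lambda_n)^r\,n^{k(n)}e^{nT-n^2}.$$

These bounds are summable because $k(n)\le\log_2n$. Hence $Y$ is smooth. Its flow fixes $\tau$, sends $x_n$ to $x_n+ta_n(\tau)$ for $n\ge1$, and adds to $x_0$ the integral of $Y_0$ along this line. The flow is therefore global and smooth, and termwise integration shows that it preserves $h$. So does the flow of $X$. All orbits of $\{X,Y\}$ are thus nowhere dense.

Suppose that a continuous linear form annihilates $\mathrm{Lie}_{(\tau,x)}\{X,Y\}$. It annihilates $X$, so it is an element $\ell\in s'$. It also annihilates $(\mathrm{ad}X)^jY=\partial_\tau^jY$ at $(\tau,x)$ for all $j\ge0$. Hence the entire function

$$\zeta\mapsto\sum_{n\ge1}e^{-n^2}\ell(X_n(x))\,\zeta^n$$

vanishes to infinite order at $\zeta=e^\tau$. All its coefficients are then zero, and $\ell=0$ by Example 4.3. So $\{X,Y\}$ satisfies the hypothesis of (RC).

**Example 4.5 (exact bracket generation).** Let $M$ be the connected open set of nonzero elements in the space of entire functions, regarded as a real Fréchet space. Its topology is defined by the $L^2$-norms on discs. By Hurwitz's theorem, the set $B$ of functions without zeros is closed in $M$.

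Let $\mathcal F$ consist of the linear fields $f\mapsto gf$, with $g$ entire, and of the fields given by Lemma 4.2 for $W=M\setminus B$. The linear fields have the flows $f\mapsto e^{tg}f$, and at a point of $B$ their values fill the tangent space. Thus every tangent vector of $M$ is the value of a member of $\mathcal F$. Nevertheless, the nonempty closed proper subset $B$ is invariant under $\mathcal P$.
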